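# Polyak's Multiplier Method for Nonconvex Minimax Problems over a Compact Index Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polyak's local theorem on the exponential Lagrangian of a finite minimax problem is extended to an arbitrary compact family of twice continuously differentiable functions. His second-order condition is required at every Kuhn–Tucker multiplier. Convexity, linear independence, strict complementarity and a gap between active and inactive functions are not required.

After a large enough first step, the exact multiplier method converges with any fixed parameter above an explicit threshold, provided the initial measure has full support. The threshold cannot be lowered. For families that are Hölder continuous in the index, and initial measures with polynomial mass on small balls, the error after $s$ steps is $O((s^{-1}\ln s)^{1/2})$. For smooth nondegenerate problems with interior maxima and a smooth positive initial density, it is $O(s^{-1-\min(\lambda,1)})$, with an extra logarithm when $\lambda=1$. Here $\lambda$ is an explicit generalized eigenvalue. These orders are attained. Polyak's linear estimate for finite nondegenerate problems is recovered on a larger set of multipliers.

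**Key words.** minimax problem, semi-infinite programming, exponential transformation, multiplier method, rate of convergence

**AMS subject classifications.** 90C47, 90C34, 65K05

## 1. Introduction

Many minimax problems, Chebyshev approximation among them, ask for a minimum of $F(x)=\max_{t\in T}f(x,t)$, where $T$ is a continuum or a fine grid in one. For finite $T$, Polyak [10, Theorem 1] showed that minimizing the Lagrangian of the functions $k^{-1}\exp(kf(x,t))$ and then updating the multipliers reduces the error by a factor $c/k$. Thus a nonconvex nonsmooth problem can be solved locally by smooth minimizations with a fixed parameter $k$.

Besides linear independence, strict complementarity and a second-order condition, that proof uses a positive gap between the active and the inactive values of $f(x^*,\cdot)$. The gap typically tends to zero when a grid is refined, and it is absent on a continuum. Moreover, an optimal multiplier on a continuum is usually singular with respect to every iterate, so no contraction in norm is possible.

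Our aim is a theorem for the same method that does not depend on the size or structure of $T$. We obtain it by measuring the error of a multiplier by its duality gap. Under the second-order condition (3), imposed at every multiplier, we prove three results.

Theorem 1 describes one step, for every $k>2\bar k$. Here $\bar k$ is the threshold above which the transformed Lagrangian has a positive definite Hessian at all Kuhn–Tucker pairs. In Polyak's setting the theorem gives his estimate, in a form that remains valid for multipliers with components as small as $e^{-\delta k}$.

Theorem 2 bounds the error of the last iterate by a quantity that involves only the modulus of continuity of $f$ in $t$ and the initial mass of small balls. For a given family, the constants are the same for all grids. For $m$ functions, uniform initial weights and a first parameter at least a constant times $\ln m$, the duality gap after $s$ steps is at most $2\ln m/(k_1+\dots+k_s)$.

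Theorem 3 gives the sharp order of convergence for smooth nondegenerate problems on a continuum with interior maxima. The exponent varies continuously between $1$ and $2$ and does not depend on $k$.

All three results are local in $x$ and assume exact minimization.

For finite convex programs the exponential method was analyzed by Tseng and Bertsekas [14]. For convex problems over measures, Chizat [4] obtained the rate $O(s^{-1}\ln s)$ in objective value for multiplicative gradient methods. Our function $\omega$ in §3 follows his comparison with a spread-out optimal measure. Algebraic rates for other Bregman iterations appear in [2] and, for the obstacle problem, in [9]. Without convexity, the comparison argument leaves an error term of the same order as the quantity being estimated. The main new step is Lemma 1, which controls this term by an induction over time scales.

For finite nonconvex programs, the quadratic multiplier method converges without linear independence or strict complementarity [7]. That result needs a second-order condition at only one multiplier, near which the method is started. A local reduction of the quadratic method to convex duality is developed in [12]. The factor two in our threshold is familiar from the quadratic method [3], and domains of multipliers that grow with $k$ occur in [3], [11].

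For semi-infinite problems, integral smoothing with a parameter tending to infinity is studied in [1], [15], and the existence of saddle points of augmented Lagrangians in [6], [13]. We know of no earlier convergence theorem for the exponential multiplier method with a fixed parameter on nonconvex semi-infinite problems.

## 2. Exponential transformation of a compact family

Let $T$ be a compact metric space. Let $f:R^n\times T\to R$ be continuous together with its first and second derivatives in $x$, which are denoted by primes. We consider the problem

$$\min_x F(x),\qquad F(x)=\max_{t\in T}f(x,t). \tag{1}$$

Write $f(x)$ for the function $f(x,\cdot)$. Let $\mathcal P$ be the weakly compact set of Borel probability measures on $T$, and put $\langle u,h\rangle=\int h\,du$. The Lagrangians of the initial and the transformed problem are

$$L(x,u)=\langle u,f(x)\rangle,\qquad A(x,u,k)=k^{-1}\langle u,e^{kf(x)}\rangle. \tag{2}$$

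Fix a point $x^*$. Subtracting a constant from $f$ does not affect the method, so we take $F(x^*)=0$. Put $g=-f(x^*)\ge0$ and $a=f'(x^*)$, and define

$$U^*=\{u\in\mathcal P:\langle u,g\rangle=0,\ \langle u,a\rangle=0\},\qquad H(u)=L''(x^*,u),\qquad \Sigma(u)=\langle u,aa^T\rangle.$$

The set $U^*$ of Kuhn–Tucker multipliers is compact. Our standing assumption is

$$U^*\ne\varnothing,\qquad (H(u)y,y)>0\quad\text{whenever } u\in U^*,\ \Sigma(u)y=0,\ y\neq0. \tag{3}$$

The equality $\Sigma(u)y=0$ means that $(a(t),y)=0$ on the support of $u$. In two places we add the nondegeneracy condition

$$\{g=0\}=\{t_1,\dots,t_r\},\quad \text{the vectors }(a_i,-1)\text{ are linearly independent},\quad u_i^*>0\ \ (i\le r). \tag{4}$$

Here $a_i=a(t_i)$, and $u_i^*$ are the weights of the multiplier, which is then unique. For finite $T$, conditions (3) and (4) are the hypotheses of [10, Theorem 1].

Put

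$$\bar k=\inf\{\rho\ge0: H(u)+\rho\Sigma(u)\succ0\ \text{ for all }u\in U^*\}.$$

As in Debreu's theorem [5], this number is finite. Otherwise there would be $u_j\in U^*$ and unit vectors $y_j$ with $((H(u_j)+j\Sigma(u_j))y_j,y_j)\le0$, and a limit point would violate (3).

We shall use the exponential means

$$M_\tau(h;u)=\tau^{-1}\ln\langle u,e^{\tau h}\rangle,\qquad M_0(h;u)=\langle u,h\rangle.$$

By Jensen's inequality they are nondecreasing in $\tau\in R$.

**PROPOSITION 1.** *Let (3) hold and let $\rho>\bar k$. There are $\varepsilon,\gamma>0$ with the following property. If $x,y$ belong to $V=\{x:\|x-x^*\|\le\varepsilon\}$, and $v\in\mathcal P$ satisfies $\|L'(x,v)\|\le\varepsilon$ and $L(x,v)\ge-\varepsilon$, then*

$$M_\rho(f(y)-f(x);v)\ge (L'(x,v),y-x)+\gamma\|y-x\|^2, \tag{5}$$

$$L(y,v)-L(x,v)+\frac\rho2\langle v,(f'(x),y-x)^2\rangle\ge (L'(x,v),y-x)+\gamma\|y-x\|^2. \tag{6}$$

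*Proof.* Choose $\gamma$ so that $H(u)+\rho\Sigma(u)\succeq3\gamma I$ on $U^*$. As functions of $y$, both left-hand sides vanish at $y=x$ and have gradient $L'(x,v)$ there. Their Hessians in $y$ are continuous in $(x,y,v)$, and equal $H(v)+\rho\Sigma(v)$ when $x=y=x^*$ and $v\in U^*$.

As $\varepsilon\to0$, every limit point of admissible triples $(x,y,v)$ is of this form. So for small $\varepsilon$ both Hessians are $\succeq2\gamma I$ at all admissible triples, and Taylor's formula gives the result. □

From now on fix $k_0>2\bar k$, a number $\rho\in(\bar k,k_0/2)$, and the corresponding $\varepsilon,\gamma,V$. Taking $x=x^*$ in (5) gives

$$F(y)\ge M_\rho(f(y);u^*)\ge\gamma\|y-x^*\|^2\qquad(y\in V,\ u^*\in U^*). \tag{7}$$

Define the duality gap

$$D_k(u)=-\min_{x\in V}M_k(f(x);u).$$

It is nonnegative, weakly continuous in $u$ and nonincreasing in $k$. By (7) it vanishes on $U^*$ for $k\ge\rho$.

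**THEOREM 1.** *Let (3) hold and let $k_0>2\bar k$. There are $\delta,c_0,c>0$ such that the following statements hold for all $k\ge k_0$ and all $u\in\mathcal P$ with $D:=D_k(u)\le\delta$.*

(i) *The function $A(\cdot,u,k)$ has exactly one stationary point $\hat x$ in $V$, and $\hat x\in\operatorname{int}V$.*

(ii) *The matrix $A''(\hat x,u,k)$ is positive definite, and*

$$M_k(f(y);u)\ge M_k(f(\hat x);u)+\gamma\|y-\hat x\|^2\qquad(y\in V). \tag{8}$$

*So $\hat x$ minimizes $A(\cdot,u,k)$ on $V$, and on $R^n$ if all $f(\cdot,t)$ are convex.*

(iii) *The measure $\hat u=e^{kf(\hat x)}u/\langle u,e^{kf(\hat x)}\rangle$ satisfies*

$$M_{k_0}(f(y);\hat u)\ge-D+\gamma\|y-\hat x\|^2+c_0\langle\hat u,(f(\hat x)+D)^2\rangle\qquad(y\in V). \tag{9}$$

*In particular $D_{k_0}(\hat u)\le D$. Moreover,*

$$\gamma\|\hat x-x^*\|^2+c_0\langle\hat u,g\rangle\le D. \tag{10}$$

(iv) *If $T$ is finite and (4) holds, then*

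$$\|\hat x-x^*\|+\|\hat u-u^*\|\le ck^{-1}\max_{i\le r}|\ln(u_i/u_i^*)|. \tag{11}$$

*Proof.* Put $\Phi(x)=M_k(f(x);u)$, so that $A=k^{-1}e^{k\Phi}$. Let $u_x\in\mathcal P$ be proportional to $e^{kf(x)}u$. For $x,y\in V$,

$$\begin{gathered}\Phi'(x)=L'(x,u_x),\qquad \Phi(y)-\Phi(x)=M_k(f(y)-f(x);u_x),\\ L(x,u_x)\ge M_{-k}(f(x);u_x)=\Phi(x)\ge-\delta.\end{gathered} \tag{12}$$

Take $\delta\le\varepsilon$ so small that $\sigma=(\delta/\gamma)^{1/2}$ satisfies $3\sigma<\varepsilon$ and $2\gamma\sigma\le\varepsilon$. Let $\tilde x$ minimize $\Phi(x)+\gamma\|x-x^*\|^2$ on $V$. Since $\Phi(x^*)\le0$, we have $\|\tilde x-x^*\|\le\sigma$. Thus $\tilde x$ is interior and $\|\Phi'(\tilde x)\|\le2\gamma\sigma$. By (5) and (12), every $y\in\partial V$ satisfies

$$\Phi(y)-\Phi(\tilde x)\ge\gamma\|y-\tilde x\|\,(\|y-\tilde x\|-2\sigma)>0.$$

Hence the minimum of $\Phi$ on $V$ is attained in the interior.

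At any stationary point $\hat x\in V$, (5) and (12) give (8). This implies uniqueness and $\Phi''(\hat x)\succeq2\gamma I$. In the convex case $A(\cdot,u,k)$ is convex, so its stationary point is a global minimizer. This proves (i) and (ii).

For (iii), put $h=f(\hat x)+D$ and $\kappa=2\rho<k_0$. Then $\hat u=e^{kh}u$, so $\langle\hat u,e^{-kh}\rangle=1$. Using $-\ln z\ge1-z$, we get

$$M_{-\kappa}(h;\hat u)\ge\Big\langle\hat u,\frac{1-e^{-\kappa h}}{\kappa}-\frac{1-e^{-kh}}{k}\Big\rangle=\Big\langle\hat u,\int_0^h(e^{-\kappa z}-e^{-kz})\,dz\Big\rangle\ge c_0\langle\hat u,h^2\rangle.$$

For the last step, the integral is nondecreasing in $k$ for either sign of $h$. At $k=k_0$ it is at least $c_0h^2$, because $h$ ranges over a fixed bounded set.

The Cauchy–Schwarz inequality and (5) give

$$M_\kappa(f(y);\hat u)-M_{-\kappa}(f(\hat x);\hat u)\ge M_\rho(f(y)-f(\hat x);\hat u)\ge\gamma\|y-\hat x\|^2.$$

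The last two displays prove (9). Since $g$ is bounded, after decreasing $c_0$ we also have

$$M_{k_0}(-g;\hat u)\le k_0^{-1}\langle\hat u,e^{-k_0g}-1\rangle\le-c_0\langle\hat u,g\rangle.$$

Taking $y=x^*$ in (9) now gives (10).

For (iv), let $\ell$ be the maximum in (11), which we may assume finite. By (10), $L'(\hat x,\hat u)=0$ and uniqueness of the multiplier, $(\hat x,\hat u)\to(x^*,u^*)$ as $\delta\to0$, uniformly in $k$ and $u$. For small $\delta$, therefore, $h\le-c_1<0$ at the inactive indices. It follows that

$$\sum_{i>r}\hat u_i\le e^{-c_1k}\sum_{i\le r}(u_i^*-u_i)\le e^{-c_1k}\ell=O(\ell/k).$$

Put $\xi=\hat x-x^*$, $\pi_i=\hat u_i-u_i^*$ for $i\le r$, $w=(\xi,\pi,D)$ and $\varkappa=1/k$. We linearize the equations $L'(\hat x,\hat u)=0$, $\sum\hat u_i=1$ and

$$f(\hat x,t_i)+D-\varkappa\ln(\hat u_i/u_i^*)=-\varkappa\ln(u_i/u_i^*)\qquad(i\le r).$$

This shows that the vector

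$$\mathcal M_\varkappa w=\Big(H(u^*)\xi+\sum\pi_ia_i;\quad \sum\pi_i;\quad (a_i,\xi)+D-\varkappa\pi_i/u_i^*,\ i\le r\Big)$$

is $O(\ell/k)+o(\|w\|)$, uniformly in $k\ge k_0$.

The map $\mathcal M_\varkappa$ is nonsingular for $0\le\varkappa\le1/k_0$. Indeed, suppose $\mathcal M_\varkappa w=0$. Summing the last $r$ equations with weights $u_i^*$ gives $D=0$. If $\varkappa>0$, eliminating $\pi$ gives $(H(u^*)+k\Sigma(u^*))\xi=0$, so $\xi=0$ and $\pi=0$. If $\varkappa=0$, we argue as in [10]: $(a_i,\xi)=0$ and $(H(u^*)\xi,\xi)=0$, so $\xi=0$ by (3) and $\pi=0$ by (4).

The inverses are thus uniformly bounded. For small $\delta$ the term $o(\|w\|)$ is absorbed, and (11) follows. □

The set $\{u:D_k(u)\le\delta\}$ contains a weak neighborhood of $U^*$ independent of $k$. On a small such neighborhood, (11) gives Polyak's bound $ck^{-1}\|u-u^*\|$. By (7), the set also contains every $u\in\mathcal P$ with $u\ge e^{-\delta k}u^*$ for some $u^*\in U^*$.

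*Example 1.* Let $f_1=x_1-x_2^2$ and $f_2=-x_1+3x_2^2$. The stationary point is $((2k)^{-1}\ln(u_2/u_1),0)$. It lies outside $V$ when $u_1/u_2<e^{-2\varepsilon k}$, so the exponential size of the domain is of the right order.

At $u^*=(\frac12,\frac12)$ and $x_2=0$ we also have $\partial^2A/\partial x_2^2=3e^{-kx_1}-e^{kx_1}$. So $A$ need not be convex on a neighborhood independent of $k$, and the strong convexity in [10, Theorem 1] has to be read as holding near $\hat x$. Inequality (8) does hold on a fixed ball.

## 3. Multiplier method

Let $k_s\ge k_0$ for $s\geq1$, and let $D_{k_1}(u^0)\le\delta$. By Theorem 1 the iteration

$$x^s=\operatorname*{argmin}_{x\in V}A(x,u^{s-1},k_s),\qquad u^s=\frac{e^{k_sf(x^s)}u^{s-1}}{\langle u^{s-1},e^{k_sf(x^s)}\rangle} \tag{13}$$

is well defined, and $L'(x^s,u^s)=0$. Put

$$d_s=D_{k_s}(u^{s-1}),\qquad h_s=f(x^s)+d_s,\qquad K_s=k_1+\dots+k_s,\qquad K_0=0.$$

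Then $u^s=e^{k_sh_s}u^{s-1}$, and $\langle u^s,h_s\rangle\ge0$ by (12). Inequality (9) with $y=x^{s+1}$ gives

$$d_s-d_{s+1}\ge\gamma\|x^{s+1}-x^s\|^2+c_0\langle u^s,h_s^2\rangle. \tag{14}$$

Define step functions by $x(\tau)=x^s$ and $d(\tau)=d_s$ for $K_{s-1}\le\tau<K_s$. For $s\ge0$ and $\tau\ge K_s$,

$$\Big\langle u^s,\exp\int_{K_s}^\tau\big(f(x(\sigma))+d(\sigma)\big)\,d\sigma\Big\rangle\le1. \tag{15}$$

Indeed, if $\tau=K_{j-1}+\tau'$ with $0\le\tau'<k_j$, the left side equals $\langle u^{j-1},e^{\tau'h_j}\rangle$. This is at most $\langle u^{j-1},e^{k_jh_j}\rangle^{\tau'/k_j}=1$.

Fix any $u^*\in U^*$ and let $S$ be its support. With $B(t,\sigma)$ denoting a closed ball in $T$, put

$$\eta(\sigma)=\max\{|f(x,t)-f(x,t')|:x\in V,\ t\in S,\ t'\in B(t,\sigma)\},$$

$$\nu(\sigma)=\inf_{t\in S}u^0(B(t,\sigma)),\qquad \omega(K)=\inf_{\sigma\ge0}\Big\{\eta(\sigma)+\frac1K\ln\frac1{\nu(\sigma)}\Big\}.$$

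Note that $K\omega(K)$ is nondecreasing.

**THEOREM 2.** *Let (3) hold and let $k_0>2\bar k$. There is $\delta>0$, independent of $u^0$ and of the sequence $k_s\ge k_0$, such that $D_{k_1}(u^0)\le\delta$ implies*

$$\gamma\|x^s-x^*\|^2+c_0\langle u^s,g\rangle\le d_s\le2\omega(K_s)\qquad(s\ge1). \tag{16}$$

*The starting condition holds whenever $\omega(k_1)\le\delta$.*

*Proof.* Let $\phi$ be an average of functions $f(x)$ with $x\in V$. Restricting the integral $\langle u^0,e^{K\phi}\rangle$ to a ball centered in $S$ gives

$$\max_S\phi\le M_K(\phi;u^0)+\omega(K). \tag{17}$$

By (7), $\max_Sf(x)\ge0$ for $x\in V$. Hence $D_K(u^0)\le\omega(K)$, which is the last assertion.

The first inequality in (16) is (10). For the second we use Lemma 1 of §4, whose proof is independent of this theorem. For an interval $J=[\alpha,\beta]\subset[0,\infty)$, let $\bar x_J$ be the mean of $x(\tau)$ over $J$. The lemma provides a constant $\Gamma$ such that, whenever $d_1$ is small enough,

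$$\operatorname{var}(J):=\frac1{|J|}\int_J\|x(\tau)-\bar x_J\|^2d\tau\le\Gamma\,(d(\alpha)-d(\beta)). \tag{18}$$

Fix $K=K_s$ and put

$$I=\int_0^Kd(\tau)\,d\tau,\qquad \Omega=K\omega(K),\qquad Z=\Omega+I.$$

We may assume $Z>0$. Write $\xi(\tau)=x(\tau)-x^*$ and $|y|_*^2=(\Sigma(u^*)y,y)$. The constants $C$ below do not depend on $u^0$, the parameters, $s$ or $\delta$.

By (15) and (17),

$$\int_0^\tau f(x(\sigma),t)\,d\sigma\le\Omega-\int_0^\tau d(\sigma)\,d\sigma\qquad(t\in S,\ 0\le\tau\le K). \tag{19}$$

Take $\tau=K$, integrate against $u^*$, and apply (6) at $(x^*,u^*)$. This gives

$$I\le\Omega+\frac\rho2\int_0^K|\xi(\tau)|_*^2\,d\tau. \tag{20}$$

We next bound the primitive of $\xi$. For every $y$,

$$|y|_*\le C\max_{t\in S}(a(t),y).$$

Indeed, both sides depend only on the projection of $y$ onto the span of $a(S)$. On the unit sphere of that span the maximum is positive, since $(a,y)$ has $u^*$-mean zero and does not vanish identically on $S$.

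On $S$ we have $f(x(\tau))=(a,\xi(\tau))+O(\|\xi(\tau)\|^2)$, and $\|\xi(\tau)\|^2\le d(\tau)/\gamma$. So (19) yields

$$\Big|\int_0^\tau\xi(\sigma)\,d\sigma\Big|_*\le CZ\qquad(0\le\tau\le K). \tag{21}$$

Let $0<\epsilon\le\frac12$. For $j\ge0$ put $\tau_j=(1-\epsilon)^jK$, $J_j=[\tau_{j+1},\tau_j]$ and $\ell_j=|J_j|=\epsilon\tau_j$. On $J_j$, split $\xi$ into its mean and the deviation from the mean. From (18), (21) and $\|\xi\|^2\le\delta/\gamma$ we obtain

$$\int_{J_j}|\xi|_*^2\le C\Gamma\epsilon\,\tau_{j+1}\big(d(\tau_{j+1})-d(\tau_j)\big)+C\min\{Z^2/\ell_j,\ \delta\ell_j\}.$$

The products $\tau_{j+1}(d(\tau_{j+1})-d(\tau_j))$ are areas of disjoint rectangles under the graph of $d$, so their sum is at most $I$. Splitting the sum of the minima at $\ell_j=Z\delta^{-1/2}$ gives two geometric series, each at most $Z\delta^{1/2}/\epsilon$. Thus (20) becomes

$$I\le\Omega+C(\Gamma\epsilon+\delta^{1/2}/\epsilon)(\Omega+I).$$

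Choose $\epsilon$, and then $\delta$, so that the coefficient of $\Omega+I$ is at most $\frac13$. Then $I\le2\Omega$. Since $d$ is nonincreasing, $d_s\le I/K\le2\omega(K)$. □

**COROLLARY.** *Under the assumptions of Theorem 2 the following hold.*

(a) *If the support of $u^0$ contains $S$, the starting condition holds for all large $k_1$. Then, for any subsequent $k_s\ge k_0$, we have $x^s\to x^*$, and all weak limit points of $u^s$ lie in $U^*$.*

(b) *If, in addition, $\eta(\sigma)\le C\sigma^\alpha$ and $\nu(\sigma)\ge C^{-1}\sigma^\beta$ for small $\sigma$, with $\alpha,\beta>0$, then $\|x^s-x^*\|=O((K_s^{-1}\ln K_s)^{1/2})$.*

(c) *Let $u^0$ be uniform on an $m$-point set that comes within distance $\sigma\ge0$ of every point of $S$. If $\eta(\sigma)+k_1^{-1}\ln m\le\delta$, then*

$$\gamma\|x^s-x^*\|^2\le d_s\le2\eta(\sigma)+2K_s^{-1}\ln m,$$

*where $\gamma$, $\delta$ and $k_0$ do not depend on the set.*

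*Proof.* In (a), $\nu(\sigma)>0$ for each $\sigma>0$, because $S$ is covered by finitely many balls of radius $\sigma/2$ centered in $S$. Also $\eta(\sigma)\to0$ as $\sigma\to0$. Hence $\omega(K)\to0$, and (a) follows from (16) and $L'(x^s,u^s)=0$. For (b) take $\sigma=K^{-1/\alpha}$. For (c) use $\nu(\sigma)\ge1/m$. □

Neither the threshold $2\bar k$ nor the order in (b) can be improved.

*Example 2.* Let $f_{1,2}=\pm x-x^2/2$ and $x^*=0$, so that $\bar k=1$. Take $k_s=k$ and write $u_1^s-u_2^s=\tanh z_s$. Stationarity gives $x^s=\tanh z_s$, and the update gives $z_{s-1}=z_s-k\tanh z_s$. If $0<k\le2$ and $z_0\neq0$, then $|z_s|>|z_{s-1}|$ for all $s$. So $x^s\not\to0$, whichever stationary points are chosen.

*Example 3.* Let $T=[0,1]$ and $f=x^2/2+xt-t^3$. Conditions (3) and (4) hold at $x^*=0$, with $S=\{0\}$. Let $u^0$ be proportional to Lebesgue measure plus atoms of mass $t_j^{1/2}$ at the points $t_j=2^{-4^j}$, $j\ge1$. Let $k_s=k$ be large, so that (b) applies. Then

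$$x^s=-\langle u^s,t\rangle,\qquad u^s\propto e^{-z_st-kst^3}u^0,\qquad z_s=k\sum_{i\le s}|x^i|=O((s\ln s)^{1/2}).$$

Take $s=\lceil\epsilon t_j^{-2}\ln(1/t_j)\rceil$ with $\epsilon$ small and fixed. For large $j$ we have $z_st_j\le\frac14\ln(1/t_j)$, and $kst_j^3\to0$. Before normalization, the atom at $t_j$ therefore has weight at least $\frac12t_j^{3/4}$, while $[0,t_j)$ has weight at most $2t_j$. Consequently

$$|x^s|\ge t_j/2\ge c(s^{-1}\ln s)^{1/2}$$

for some $c>0$ and infinitely many $s$.

## 4. Lemmas

The first lemma completes the proof of Theorem 2. Inequality (15) controls averages of the iterates over long intervals, but it does not by itself exclude oscillation about those averages. We bound the oscillation by applying the same assertion to shorter intervals, over which the decrease of $d$ telescopes.

**LEMMA 1.** *Let (3) hold. There are $\Gamma,\delta_1>0$, independent of $u^0$ and of the sequence $k_s\ge k_0$, such that (18) holds for every interval $J=[\alpha,\beta]\subset[0,\infty)$ whenever $d_1\le\delta_1$.*

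*Proof.* We shall choose an integer $N\ge2$, then $p\ge1$, then $\Gamma$ and $\delta_1$. The constants $C$ and $C_1$ below do not depend on these choices.

Let $K_{s-1}\le\alpha<K_s$. If $\beta\le K_s$, then $\operatorname{var}(J)=0$. Otherwise put

$$\ell=\beta-K_s,\quad E=d_s-d(\beta),\quad z(\tau)=x(K_s+\tau)-x^s,\quad X=\frac1\ell\int_0^\ell\|z(\tau)\|^2d\tau.$$

Since $\operatorname{var}(J)\le X$, it suffices to prove $X\le\Gamma E$.

If $\ell\le Np$, each $z(\tau)$ is a sum of at most $1+Np/k_0$ consecutive steps. By (14) and the Cauchy–Schwarz inequality,

$$X\le\gamma^{-1}(1+Np/k_0)E. \tag{22}$$

This starts an induction on the least integer $j\ge1$ with $|J|\le N^jp$. So assume that $\ell>Np$ and that (18) is known for intervals of length $\ell/N$.

Put $|y|_s^2=\langle u^s,(f'(x^s),y)^2\rangle$. For $0<\tau\le\ell$ define

$$m_\tau=\frac1\tau\int_0^\tau z(\sigma)\,d\sigma,\qquad w_\tau=\frac1\tau\int_0^\tau\big(f(x^s+z(\sigma))-f(x^s)\big)\,d\sigma.$$

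By (15) and monotonicity of $d$,

$$M_\tau(w_\tau+h_s;u^s)\le E. \tag{23}$$

Since $\langle u^s,h_s\rangle\ge0$, it follows that $\langle u^s,w_\ell\rangle\le E$. Averaging (6) at the pair $(x^s,u^s)$ then gives

$$\gamma X\le E+\frac\rho{2\ell}\int_0^\ell|z(\tau)|_s^2\,d\tau. \tag{24}$$

Now let $\ell/N\le\tau\le\ell$, so that $\tau>p$. By (10), $\|z\|^2\le4d_1/\gamma$. Taylor's formula gives, uniformly on $T$,

$$|w_\tau|\le Cd_1^{1/2},\qquad |w_\tau-(f'(x^s),m_\tau)|\le C\min\{NX,d_1\}. \tag{25}$$

In particular $\langle u^s,w_\tau\rangle\ge-CNX$, because $L'(x^s,u^s)=0$. Let $\delta_1$ be so small that $p|w_\tau|\le1$ and $pd_1\le1$.

For $|b|\le1$ and any real $\zeta$,

$$e^{b+\zeta}\ge e^b(1+\zeta)\ge1+b+\zeta+\tfrac13b^2-2|b\zeta|\ge1+b+\zeta+\tfrac16b^2-6\zeta^2.$$

Apply this with $b=pw_\tau$ and $\zeta=ph_s$, and integrate against $u^s$. By (23), the integral of the left side is at most $e^{pE}\le1+2pE$. By (14), $\langle u^s,h_s^2\rangle\le E/c_0$. Therefore

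$$\langle u^s,w_\tau^2\rangle\le36\langle u^s,h_s^2\rangle+\frac6p\big(2E-\langle u^s,w_\tau\rangle\big)\le C(E+NX/p).$$

The square of the remainder in (25) is at most $CNXd_1\le CNX/p$. Hence

$$|m_\tau|_s^2\le C(E+NX/p)\qquad(\ell/N\le\tau\le\ell). \tag{26}$$

Divide $[K_s,\beta]$ into $N$ equal intervals $J_1,\dots,J_N$. Then

$$\bar x_{J_i}-x^s=i\,m_{i\ell/N}-(i-1)\,m_{(i-1)\ell/N},$$

with the second term absent for $i=1$. By (26), $|\bar x_{J_i}-x^s|_s^2\le CN^2(E+NX/p)$. By the induction hypothesis,

$$\frac1N\sum_{i=1}^N\operatorname{var}(J_i)\le\frac\Gamma N\big(d(K_s)-d(\beta)\big)\le\frac{\Gamma E}N.$$

Splitting $z$ into its mean and its deviation on each piece, we obtain from (24)

$$X\le C_1\Big(N^2E+\frac{N^3}pX+\frac\Gamma NE\Big).$$

Choose $N\ge4C_1$, $p\ge2C_1N^3$, and $\Gamma=\max\{4C_1N^2,\ \gamma^{-1}(1+Np/k_0)\}$. Then both this inequality and (22) give $X\le\Gamma E$. □

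The second lemma is the first-order term of Laplace's classical expansion, with the uniformity needed in §5. The symbol $\nabla$ denotes differentiation in $t$.

**LEMMA 2.** *Let $W\subset R^l$ be a closed ball centered at $0$. Let $g,\chi\in C^5(W)$ satisfy $\nabla g(0)=0$ and $\nabla^2g\succ0$ on $W$, and put $Q=\nabla^2g(0)$. There is a vector $b$ with the following property.*

*For $K>0$ and $\Delta\in C^5(W)$, let $v$ be the probability measure on $W$ with density proportional to $e^{-Kg+\Delta+\chi}$. If $\theta=(1+\|\Delta\|_{C^5})/K$ is small enough, then for all $h\in C^4(W)$*

$$\langle v,h\rangle=h(0)+\frac1K\Big[\big(\nabla h(0),Q^{-1}\nabla\Delta(0)+b\big)+\frac12\operatorname{tr}\big(Q^{-1}\nabla^2h(0)\big)\Big]+O(\theta^2\|h\|_{C^4}).$$

*Proof.* Put $\psi=g-(\Delta+\chi)/K$. For small $\theta$ this function is uniformly strongly convex, and its minimizer is $\bar t=O(\theta)$. So the density of $v$ is at most $CK^{l/2}e^{-cK\|t-\bar t\|^2}$. Since $K^{-1}\le\theta$, we get $\langle v,\|t\|^2\rangle=O(\theta)$ and $\langle v,\|t\|^4\rangle=O(\theta^2)$.

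For a monomial $P$, integration by parts gives

$$\langle v,P\nabla\psi\rangle=K^{-1}\langle v,\nabla P\rangle+O(K^{-2}),$$

the boundary term being exponentially small. Expand $\nabla\psi$ at $0$, where $\nabla\psi(0)=O(\theta)$ and $\nabla^2\psi(0)=Q+O(\theta)$.

The choice $P=1$ gives $\langle v,t\rangle=O(\theta)$. Quadratic $P$ then show that all third moments are $O(\theta^2)$. Next, linear $P$ give $\langle v,tt^T\rangle=K^{-1}Q^{-1}+O(\theta^2)$. Using $P=1$ again, we obtain

$$Q\langle v,t\rangle=K^{-1}\Big(\nabla\Delta(0)+\nabla\chi(0)-\frac12\sum_{i,j}(Q^{-1})_{ij}\,\partial_i\partial_j\nabla g(0)\Big)+O(\theta^2),$$

which defines $b$. It remains to substitute these moments into the third-order Taylor expansion of $h$. □

## 5. Smooth families

Suppose that (3) and (4) hold and that $T\subset R^l$. We impose one further condition.

(27) Each $t_i$ is the center of a closed ball $W_i\subset T$ such that $f\in C^\infty(R^n\times W_i)$ and $u^0$ has a positive $C^\infty$ density on $W_i$. The matrices $Q_i=\nabla^2g(t_i)$ are positive definite.

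Let $B_i$ be the $n\times l$ Jacobian of $a$ at $t_i$. Put $H=H(u^*)$, $\Sigma=\Sigma(u^*)$, $Y=\ker\Sigma$, and

$$G=\sum_iu_i^*B_iQ_i^{-1}B_i^T,\qquad \lambda=\min\{(Gy,y):y\in Y,\ (Hy,y)=1\},$$

with $\lambda=\infty$ if $Y=\{0\}$. The matrix $G$ is the curvature term caused by the motion of the maximizers, well known in semi-infinite programming [8].

**THEOREM 3.** *Let (3), (4) and (27) hold. Let $k_s=k\ge k_0$ for all $s$, and let the starting condition of Theorem 2 be satisfied. Then*

$$\|x^s-x^*\|=\begin{cases}O(s^{-1-\lambda}),&0\le\lambda<1,\\ O(s^{-2}\ln s),&\lambda=1,\\ O(s^{-2}),&\lambda>1.\end{cases} \tag{28}$$

*Moreover, $F(x^s)-F(x^*)$ is $O(s^{-2})$ if $\lambda>0$, and $O(s^{-2}\ln^2s)$ if $\lambda=0$.*

A larger first parameter is covered by taking $u^1$ as the initial measure.

*Proof.* Shrink the balls so that they are disjoint and $\nabla^2g\succ0$ on each of them. Put

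$$\xi^s=x^s-x^*,\qquad \Delta_s=k\sum_{j\le s}\big(f(x^j)-f(x^*)\big),\qquad \theta_s=\frac1s\Big(1+\sum_{j\le s}\|\xi^j\|\Big).$$

Then $u^s\propto e^{-ksg+\Delta_s}u^0$. The norms of $\Delta_s$ in $C(T)$ and in $C^5(W_i)$ are $O(s\theta_s)$. By part (b) of the Corollary,

$$\|\xi^s\|+\theta_s=O(\epsilon_s) \tag{29}$$

holds with $\epsilon_s=s^{-2/5}$. We show that (29) implies a better estimate whenever $\epsilon_s=s^{-\alpha}$ with $0<\alpha\le1$, or $\epsilon_s=s^{-1}\ln(s+1)$.

Since $\Delta_s=o(s)$, the mass of $u^s$ outside the balls is exponentially small. Let $v_i^s$ be $u^s$ conditioned on $W_i$. Put

$$\pi_i^s=u^s(W_i)-u_i^*,\qquad q_s=\sum_i\pi_i^sa_i.$$

Lemma 2 gives, with fixed vectors $e_i$,

$$\langle v_i^s,f'(x^s)\rangle=a_i+f''(x^*,t_i)\xi^s+\frac{B_iQ_i^{-1}\nabla\Delta_s(t_i)+e_i}{ks}+O(\epsilon_s^2).$$

The equation $L'(x^s,u^s)=0$ first yields $q_s=O(\epsilon_s)$. Since $\sum_i\pi_i^s$ is exponentially small, (4) gives $\pi_i^s=O(\epsilon_s)$. The same equation then yields

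$$H\xi^s+q_s+b_s/s=O(\epsilon_s^2),\qquad b_s=k^{-1}\sum_iu_i^*\big(B_iQ_i^{-1}\nabla\Delta_s(t_i)+e_i\big). \tag{30}$$

Here $b_s/s=O(\epsilon_s)$, and by the definition of $\Delta_s$,

$$b_s-b_{s-1}=G\xi^s+O(\epsilon_s^2). \tag{31}$$

At $t_i$, the function $e^{kf(x^s)}$ has value $1+k(a_i,\xi^s)+O(\epsilon_s^2)$, gradient $O(\epsilon_s)$ and Hessian $-kQ_i+O(\epsilon_s)$. By Lemma 2,

$$\langle v_i^{s-1},e^{kf(x^s)}\rangle=1+k(a_i,\xi^s)-\frac l{2s}+O(\epsilon_s^2).$$

Summing with weights $u^{s-1}(W_i)$ shows that the denominator in (13) is $1-l/(2s)+O(\epsilon_s^2)$. Hence $\pi_i^s-\pi_i^{s-1}=ku_i^*(a_i,\xi^s)+O(\epsilon_s^2)$, and so $q_s-q_{s-1}=k\Sigma\xi^s+O(\epsilon_s^2)$.

By (31), $b_s/s-b_{s-1}/(s-1)=O(\epsilon_s/s)=O(\epsilon_s^2)$. Subtracting two consecutive equations (30), we get

$$(H+k\Sigma)\xi^s=H\xi^{s-1}+O(\epsilon_s^2).$$

The matrix $P=H+k\Sigma$ is positive definite, $P-H\succeq0$, and $P+H\succ0$ because $k>2\bar k$. So $P^{-1}H$ is self-adjoint in the inner product defined by $P$, and its spectrum lies in $(-1,1]$. Its fixed space is $Y$, and it is a strict contraction on the $P$-orthogonal complement of $Y$. Since $\epsilon_{s-1}/\epsilon_s\to1$, it follows that

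$$\operatorname{dist}(\xi^s,Y)=O(\epsilon_s^2). \tag{32}$$

Suppose $Y\ne\{0\}$. Define $R:R^n\to Y$ by $(HRw,y)=(w,y)$ for all $y\in Y$. Then $RH$ is the identity on $Y$, and $Rq_s=0$. Put $y_s=Rb_s$. From (30)–(32),

$$\xi^s=-y_s/s+O(\epsilon_s^2),\qquad y_s+s^{-1}RGy_s=y_{s-1}+O(\epsilon_s^2).$$

On $Y$ with the norm $\|y\|_H=(Hy,y)^{1/2}$, the operator $RG$ is self-adjoint with least eigenvalue $\lambda$. Therefore

$$(1+\lambda/s)\|y_s\|_H\le\|y_{s-1}\|_H+C\epsilon_s^2.$$

Since $\prod_{j\le s}(1+\lambda/j)\asymp s^\lambda$, we conclude that

$$\|\xi^s\|=O\Big(\epsilon_s^2+s^{-1-\lambda}\sum_{j\le s}j^\lambda\epsilon_j^2\Big). \tag{33}$$

If $Y=\{0\}$, this holds without the second term, by (32).

Starting from $\epsilon_s=s^{-2/5}$, estimate (33) gives (29) with $\epsilon_s=s^{-4/5}$. A second application shows that $\sum\|\xi^s\|<\infty$ and $\|\xi^s\|=O(1/s)$ if $\lambda>0$, and that $\|\xi^s\|=O(1/s)$ if $\lambda=0$. So (29) holds with $\epsilon_s=1/s$ in the first case and with $\epsilon_s=s^{-1}\ln(s+1)$ in the second. A third application gives (28).

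Finally, for $t\in W_i$, (32) implies

$$f(x^s,t)\le-c\|t-t_i\|^2+(a_i,\xi^s)+C\|t-t_i\|\,\|\xi^s\|+C\|\xi^s\|^2\le C'\epsilon_s^2.$$

Outside the balls, $f(x^s,t)<0$ for large $s$. Together with (7), this proves the estimates for $F(x^s)$. □

*Example 4.* Every order in (28) is attained. Take $n=1$, $T=[-1,1]$ and $k$ large.

For $\lambda=0$, let $f=x^2/2+xt^2-t^2/2$ and let $u^0$ be uniform. Then $u^s$ has density proportional to $\exp(-(1+o(1))kst^2/2)$. Hence $x^s=-\langle u^s,t^2\rangle\sim-1/(ks)$.

For $0<\lambda<\infty$, let $f=x^2/2+\lambda^{1/2}xt-t^2/2$, so that $H=1$ and $G=\lambda$. If $u^0$ has density proportional to $\exp(z_0t+\alpha t^3)$, then $u^s$ has density proportional to $\exp(z_st+\alpha t^3-kst^2/2)$, where

$$x^s=-\lambda^{1/2}\langle u^s,t\rangle,\qquad z_s=z_{s-1}-k\lambda\langle u^s,t\rangle.$$

If $\lambda<1$, take $\alpha=0$ and $z_0=1$. The mean is an odd function of $z_s$ whose derivative is the variance. By Lemma 2, the variance is $(ks)^{-1}+O(s^{-2})$ uniformly for $|z_s|\le1$. Thus $0<z_s<z_{s-1}$ and $z_{s-1}=(1+\lambda/s+O(s^{-2}))z_s$. It follows that $|x^s|\asymp s^{-1-\lambda}$.

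If $\lambda\ge1$, take $\alpha=1$ and $z_0=0$. The sequence $z_s$ is bounded by (28). Put $y_s=z_s+3/(ks)$. Integration by parts and Lemma 2 give $ks\langle u^s,t\rangle=y_s+O(s^{-2})$. Therefore

$$(1+\lambda/s)y_s=y_{s-1}-\frac3{ks^2}+O(s^{-3}),\qquad -y_s\asymp s^{-\lambda}\sum_{j\le s}j^{\lambda-2}.$$

So $|x^s|\asymp s^{-2}\ln s$ for $\lambda=1$, and $|x^s|\asymp s^{-2}$ for $\lambda>1$.

*Remark.* Under (4) and (27), the usual sufficient condition for optimality asks only that $H+G$ be positive definite on $Y$. This weaker condition does not suffice for the method with bounded parameters. If the $x^s$ are local minimizers of the subproblems, then

$$L''(x^s,u^s)+k_s\langle u^s,f'(x^s)f'(x^s)^T\rangle\succeq0.$$

Convergence of $(x^s,u^s)$ to $(x^*,u^*)$ with bounded $k_s$ therefore forces $H\succeq0$ on $Y$. In this setting, condition (3) is necessary apart from its strictness.

## References

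[1] A. Auslender, M. A. Goberna, and M. A. López, *Penalty and smoothing methods for convex semi-infinite programming*, Math. Oper. Res., 34 (2009), pp. 303–319.

[2] W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos, *The rate of convergence of Bregman proximal methods: Local geometry versus regularity versus sharpness*, SIAM J. Optim., 34 (2024).

[3] D. P. Bertsekas, *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press, New York, 1982.

[4] L. Chizat, *Convergence rates of gradient methods for convex optimization in the space of measures*, Open J. Math. Optim., 3 (2022); arXiv:2105.08368.

[5] G. Debreu, *Definite and semidefinite quadratic forms*, Econometrica, 20 (1952), pp. 295–300.

[6] M. V. Dolgopolik, *Augmented Lagrangian functions for cone constrained optimization: The existence of global saddle points and exact penalty property*, J. Global Optim., 71 (2018); arXiv:1707.05747.

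[7] D. Fernández and M. V. Solodov, *Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition*, SIAM J. Optim., 22 (2012), pp. 384–407.

[8] R. Hettich and K. O. Kortanek, *Semi-infinite programming: Theory, methods, and applications*, SIAM Rev., 35 (1993), pp. 380–429.

[9] B. Keith, H. Qin, and N. Reyes Rivas, *Analysis of Bregman proximal point for the obstacle problem*, arXiv:2609.23007, 2026.

[10] R. A. Polyak, *Smooth optimization methods for minimax problems*, SIAM J. Control Optim., 26 (1988), no. 6.

[11] R. A. Polyak, *Modified barrier functions (theory and methods)*, Math. Programming, 54 (1992), pp. 177–222.

[12] R. T. Rockafellar, *Convergence of augmented Lagrangian methods in extensions beyond nonlinear programming*, Math. Programming, 199 (2023), pp. 375–420.

[13] J.-J. Rückmann and A. Shapiro, *Augmented Lagrangians in semi-infinite programming*, Math. Programming, 116 (2009), pp. 499–512.

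[14] P. Tseng and D. P. Bertsekas, *On the convergence of the exponential multiplier method for convex programming*, Math. Programming, 60 (1993), pp. 1–19.

[15] M. Xu, S.-Y. Wu, and J. J. Ye, *Solving semi-infinite programs by smoothing projected gradient method*, Comput. Optim. Appl., 59 (2014), pp. 591–616.
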